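\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\cz{\mathbb{C}}
\def\rz{\mathbb{R}}
\def\zz{\mathbb{Z}}
\def\im{\mathrm{i}}
\def\cA{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disc}{disc}

\begin{document}

\title{Stable multivariate exponential analysis from an asymptotically minimal number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $d$-variate sum of $n$ exponentials has $(d+1)n$ complex parameters, and Cuyt and Lee showed that generically as many exact samples determine it. We prove that this count is asymptotically sufficient for stable recovery as well. Let $d\ge2$, and assume that the frequencies are bounded and separated, the damping is weak, and the moduli of the coefficients are bounded above and below. For each such sum, $(1+o(1))(d+1)n$ random non-adaptive samples allow recovery in polynomial time, with probability tending to one as $n\to\infty$. The samples may carry arbitrary errors of inverse polynomial size, and these are amplified by a polynomial factor only. The polynomials are in $n$, $d$, the dynamic range and the inverse separation, and their degree is an absolute constant. The factor $d+1$ cannot be lowered for this class, and no bounded number of parallel lines with $O(n)$ equidistant samples gives such stability.

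\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 42A15, 65T40, 68W20.
\end{abstract}

\section{Introduction}

We want to recover the number $\nu\le n$, the vectors $\phi_j\in\cz^d$ and the coefficients $\alpha_j\in\cz$ in
\[
f(x)=\sum_{j=1}^{\nu}\alpha_j\exp\ip{\phi_j}{x},\qquad
\ip{\phi_j}{x}=\sum_{i=1}^d\phi_{ji}x_i,\qquad x\in\rz^d,
\]
from as few noisy samples as possible.

For exact data and $d=1$, Prony's method uses $2n$ samples. Cuyt and Lee \cite{CL} reached the parameter count $(d+1)n$ in every dimension, for $\nu=n$. They take $2n$ samples at multiples of a vector $\Delta$, and $n$ more on each of $d-1$ parallel lines, obtained by identification shifts. This works whenever the nodes $\exp\ip{\phi_j}{\Delta}$ are distinct. They leave the numerical behaviour for later study. Fixed sets of $O_d(n\log^{d-1}n)$ points that determine every $f$ from exact data are given in \cite{Sa,DKP}.

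Methods with proven stability use more samples. On the Nyquist grid in one variable, the number of consecutive samples has to grow like the inverse of the frequency separation \cite{Mo}. Random sampling reduces this dependence. Huang and Kakade \cite{HK} use roughly $(n+d)^2$ samples. Continuous sparse Fourier transforms use $n$ times logarithmic factors, for $d=1$ \cite{PS} and for fixed $d$ \cite{JLS}, and a version that is polynomial in $d$ appears in \cite{KKLZ}. These methods tolerate much more noise than ours, but none of them reaches $O(n)$ samples. Logarithmic factors also occur in the discrete algorithms \cite{HIKP,ChL}. A linear count is obtained in \cite{GHIKPS,PR}, for frequencies drawn at random from a grid. Giesbrecht, Labahn and Lee \cite{GLL} randomize the step in Prony's method in order to spread out the nodes. We use that idea too, but we shall see that it cannot succeed alone.

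So there are methods that attain the parameter count, and methods that are provably stable. We show that, asymptotically, one method can do both. Given $n$, $d\ge2$, $R\ge1$ and $0<\eta\le n^{-1/d}$, put
\[
N=\frac{ndR}{\eta},\qquad \lambda=\log N,\qquad T=\frac{\sqrt d\,n^{1-1/d}\lambda^4}{\eta}.
\]
We call $f$ \emph{admissible} if $\nu\le n$ and, in the Euclidean norm,
\begin{gather}
1/R\le|\alpha_j|\le1,\qquad |\Im\phi_j|\le1,\qquad |\Re\phi_j|\le1/T, \label{term}\\
|\Im\phi_j-\Im\phi_l|\ge\eta\qquad(j\ne l). \notag
\end{gather}
Samples are taken in the ball $|x|\le T$, over which the damping changes each amplitude by a bounded factor. The upper bound on $\eta$ is harmless, because $\eta$ is only a lower bound for the separation.

\begin{theorem}\label{main}
There are absolute constants $A$ and $n_0$ with the following property. Let $n\ge n_0$ and let $d\ge2$, $R$, $\eta$ be as above. There are a randomized algorithm and a random set $X\subset\{x\in\rz^d:|x|\le T\}$, both depending only on $n,d,R,\eta$, with
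\[
\#X\le\bigl(1+(\log n)^{-1/4}\bigr)(d+1)n,
\]
such that for each admissible $f$ the following holds with probability at least $1-(\log n)^{-1/4}$. For all data $f(x)+e_x$, $x\in X$, with $E:=\max|e_x|\le N^{-2A}$, and every integer $b\ge1$, the algorithm returns exactly $\nu$ pairs $(\tilde\alpha_j,\tilde\phi_j)$, which after reordering satisfy
\[
|\tilde\alpha_j-\alpha_j|+|\tilde\phi_j-\phi_j|\le N^AE+2^{-b}.
\]
The number of operations is polynomial in $n,d,\log N$ and $b$.
\end{theorem}

As usual for Prony-type methods, we count arithmetic, comparisons, rounding, elementary functions, random draws and univariate polynomial rooting as exact operations. The errors $e_x$ may depend on $X$ and on the random choices of the algorithm. To our knowledge, even a bound of $O_d(n)$ samples has not appeared before for polynomial-time, polynomially stable recovery of arbitrary separated frequencies off the grid. The result is asymptotic, and our constants are far too large for practical use.

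The method starts from the sampling pattern of \cite{CL}, with a long random $\Delta$ and slight oversampling. Its Hankel matrix can be very ill conditioned. However, all but $o(n)$ of the nodes are individually well conditioned, and they can be extracted regardless of the others. The remaining terms, and any spurious ones, are corrected with short lines in new directions. Subtracting what has been found and rehashing the residual is a standard idea in sparse Fourier algorithms \cite{HIKP,PS}.

Section 2 treats a single line, and Section 3 chooses the directions and shifts. Section 4 recovers most terms from $(1+o(1))(d+1)n$ samples, and Section 5 deals with the rest. Section 6 completes the proof of Theorem \ref{main}. Section 7 shows that the factor $d+1$ and the additional directions are both needed.

\section{Exponential analysis on one line}

The constant $A$ is taken sufficiently large, and then $n_0$ is taken large in terms of $A$. The constants $c,C,C_0,\dots$ are absolute and \emph{do not depend on $A$}. We write $a\preceq a'$ or $a=O^*(a')$ if $|a|\le N^Ca'$. All error levels $\gamma,\tau$ below lie between $N^{-A}$ and $N^{-A/10^6}$. Hence a factor $N^C$ can be absorbed by lowering an exponent: for instance, $a\preceq\gamma^{1/4}$ implies $|a|\le\gamma^{1/5}$. We put
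\[
L=\lceil A\lambda\rceil,\qquad \varepsilon=(\log n)^{-3/10}.
\]

Let $2\le M\le2n$ and $\cA=\{\zeta\in\cz:e^{-1/M}\le|\zeta|\le e^{1/M}\}$. Consider data
\begin{equation}
F_s=\sum_l c_lz_l^s+e_s,\qquad s=0,\dots,2M, \label{data}
\end{equation}
with at most $2n$ terms, nodes $z_l\in\cA$, $|c_l|\le3$ and $|e_s|\le\gamma$. We identify a polynomial $p(\zeta)=\sum p_s\zeta^s$ with its coefficient vector, of Euclidean norm $\|p\|$. For $\deg p\le2M$ let
\[
F[p]=\sum_sp_sF_s=\sum_lc_lp(z_l)+O^*(\gamma\|p\|).
\]
The Hankel matrix $H=(F_{s+t})_{0\le s,t\le M}$ satisfies $F[qp]=q^{\mathsf T}Hp$ when $\deg p,\deg q\le M$. On polynomials of degree at most $2M$, the operations of multiplication, differentiation, evaluation at $z$ and $p\mapsto(p-p(z))/(\zeta-z)$ have norm $O^*(1)$ for $|z|\le e^{1/M}$. We use this without comment.

A point $z\in\cA$ is \emph{isolated} from a set $Z$ if there is a polynomial $q$ with
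\[
\deg q<M,\qquad q(z)=1,\qquad\|q\|\le N,\qquad |q|\le N^{-A}\ \text{on }Z.
\]
This places no condition on the mutual distances within $Z$. We now show that isolation is enough to compute a node and its coefficient.

Take a standard complex Gaussian vector $\xi\in\cz^{M+1}$, and replace the Prony polynomial by
\[
B=G\xi,\qquad G=(I+\gamma^{-1}H^*H)^{-1}.
\]
The roots of $B$, each moved to a nearest point of $\cA$, are the \emph{trial nodes}. There are at most $M$ of them. A \emph{filter} at $z\in\cA$ is a polynomial $p$ of degree less than $M$ with
\begin{equation}
p(z)=1,\qquad \|H((\zeta-z)p)\|^2+\gamma\|p\|^2\le N^{C_0}\gamma, \label{filter}
\end{equation}
where $C_0$ is a sufficiently large constant. Minimizing the quadratic form under the linear constraint finds a filter whenever one exists, and this takes one linear system. Writing $q=q(z)+(\zeta-z)r$, we see that every filter satisfies
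\begin{equation}
F[qp]=q(z)F[p]+O^*(\gamma^{1/2}\|q\|),\qquad \deg q\le M. \label{repro}
\end{equation}

\begin{lemma}\label{one}
Suppose that in \eqref{data} the node $z_1$ is isolated from the other nodes by $q$.
\begin{enumerate}
\item[(a)] If $|c_1|\ge1/R$, then with probability at least $1-N^{-2}$ some trial node $z$ satisfies $|z-z_1|\preceq\gamma^{1/2}$.
\item[(b)] If $z\in\cA$ is as close to $z_1$ as in (a), then $q/q(z)$ is a filter at $z$.
\item[(c)] If $p$ is any filter at $z$ and $|z-z_1|\le2\gamma^{1/4}$, then $F[p]=c_1+O^*(\gamma^{1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The singular value decomposition of $H$ gives $\|G\|\le1$, $\|HG\|\le\gamma^{1/2}$, and $\|r-Gr\|\le\gamma^{-1/2}\|Hr\|$ for all $r$. Since
\[
q^{\mathsf T}HB=F[qB]=c_1B(z_1)+O^*(\gamma\|\xi\|),
\]
we have $B(z_1)\preceq\gamma^{1/2}\|\xi\|$. For $r=(\zeta-z_1)q$ we have $\|Hr\|\preceq\gamma$ and $r'(z_1)=1$. Hence $|(Gr)'(z_1)|\ge1/2$, while $\|r\|\preceq1$. So the complex Gaussian variable $B'(z_1)$ has standard deviation at least $N^{-C}$. With probability at least $1-N^{-2}$ we have both $\|\xi\|\le N^2$ and $|B'(z_1)|\ge N^{-C-2}$. The partial fraction expansion of $B'/B$ then gives a root within $M|B(z_1)/B'(z_1)|\preceq\gamma^{1/2}$ of $z_1$. Moving it to $\cA$ at most doubles this distance.

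(b) We have $q(z)=1+O^*(\gamma^{1/2})$, and $(\zeta-z)q$ is $O^*(\gamma^{1/2})$ at every node. This gives \eqref{filter} if $C_0$ is large.

(c) Compare \eqref{repro} with $F[qp]=c_1p(z_1)+O^*(\gamma)$, and note that $p(z_1)$ and $q(z)$ are both $1+O^*(\gamma^{1/4})$.
\end{proof}

Trial nodes can be spurious, but filters limit their number.

\begin{lemma}\label{count}
Suppose that \eqref{data} has $\nu$ terms. Let $y_1,\dots,y_k\in\cA$ be pairwise at least $\gamma^{1/4}$ apart, with filters $p_1,\dots,p_k$ such that $|F[p_i]|\ge1/(2R)$. Then $k\le\nu$.
\end{lemma}

\begin{proof}
Otherwise we may assume $k=\nu+1$. By \eqref{repro}, $F[p_i^2]=F[p_i]+O^*(\gamma^{1/2})$. Moreover
\[
(y_i-y_j)F[p_ip_j]=F[p_i(\zeta-y_j)p_j]-F[p_j(\zeta-y_i)p_i]=O^*(\gamma^{1/2}).
\]
So the off-diagonal entries of the matrix $(F[p_ip_j])$ are $O^*(\gamma^{1/4})$, and its least singular value exceeds $1/(4R)$. But this matrix is within $O^*(\gamma)$ of $\bigl(\sum_lc_lp_i(z_l)p_j(z_l)\bigr)$, which has rank at most $\nu$.
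\end{proof}

\section{Identification shifts}

A \emph{term} is a pair $u=(\alpha,\phi)$ satisfying \eqref{term}, identified with the function $\alpha\exp\ip{\phi}{x}$. We put $|u-u'|=|\alpha-\alpha'|+|\phi-\phi'|$, so that
\begin{equation}
|u(x)-u'(x)|\le eT|u-u'|,\qquad |x|\le T. \label{lip}
\end{equation}
The \emph{frequency} of $u$ is $\Im\phi$. Note that $T\le N^2$.

A \emph{random direction of order $M$} is a centred Gaussian vector $\Delta\in\rz^d$ with covariance $\sigma^2I$, where
\[
\sigma=\frac{T}{M\sqrt d\,\lambda}\ge\frac{\lambda^3}{2}.
\]
It is \emph{usable} if $1\le|\Delta|\le T/(3M)$, which fails with probability $O(\lambda^{-2})$. No samples are taken for an unusable direction. For a usable one, the node $z=\exp\ip{\phi}{\Delta}$ of every term lies in $\cA$.

The vector $\Delta$ typically violates the Nyquist condition, so $z$ does not determine $\ip{\phi}{\Delta}$. Aliasing can be undone by an additional shift \cite{CL2}, but that would cost $n$ more samples. For $d\ge2$ we can avoid this expense by letting one shift serve both purposes. Take an orthonormal basis $v_1,\dots,v_d$ with $\Delta=|\Delta|v_1$, and put
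\[
\delta_0=0,\qquad\delta_1=v_1-v_2/|\Delta|,\qquad\delta_i=v_{i+1}\quad(2\le i<d).
\]
Then
\begin{equation}
v_2=\Delta-|\Delta|\delta_1,\qquad v_1=\delta_1+v_2/|\Delta|. \label{basis}
\end{equation}
The points $s\Delta+\delta_i$, $0\le s\le2M$, lie in the ball $|x|\le T$. On the $i$-th of these lines, the term $(\alpha,\phi)$ has node $z$ and coefficient $\alpha\exp\ip{\phi}{\delta_i}$.

Suppose that we know $z$ and these $d$ coefficients up to $O^*(\gamma^{1/4})$. Since $|\Im\ip{\phi}{\delta_i}|\le\sqrt2<\pi$, principal logarithms of quotients give all $\ip{\phi}{\delta_i}$. Next, $\ip{\phi}{v_2}$ is the principal logarithm of $z\exp(-|\Delta|\ip{\phi}{\delta_1})$, and \eqref{basis} gives $\ip{\phi}{v_1}$. Each step amplifies errors by $O^*(1)$. Finally we move the result to a nearest pair satisfying \eqref{term}. This \emph{identification} returns the term up to $O^*(\gamma^{1/4})$. If it is applied to values for which some step is undefined, it returns nothing.

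The next estimate describes how a random direction spreads the nodes. Fix a term with node $z$, and $k$ further terms with nodes $z_l$. Assume that
\begin{equation}
\parbox{0.85\textwidth}{the $k$ frequencies are at distance at least $\eta/8$ from the fixed one, and split into two $\eta/3$-separated sets of size at most $2n$.} \label{far}
\end{equation}
Let $\rho_l$ be the maximum of the density of $\arg(z_l/z)$. Then
\begin{equation}
\sum_{l=1}^k\rho_l\le\frac{k}{2\pi}+\frac{CM}{\lambda^2}. \label{dens}
\end{equation}
Indeed, let $r_l$ be the distance between the two frequencies. Wrapping a unimodal density around the circle gives $\rho_l\le1/(2\pi)+1/(\sigma r_l)$. By a volume comparison, each of the two sets has at most $(1+6r/\eta)^d\le(14r/\eta)^d$ points within distance $r\ge\eta/8$ of the fixed frequency. Therefore
\[
\sum_l\frac1{r_l}\le\frac{28}{\eta}\sum_{i\le2n}i^{-1/d}\le\frac{Cn^{1-1/d}\lambda}{\eta},
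\]
and \eqref{dens} follows from the definitions of $\sigma$ and $T$.

We also need the window polynomials
\[
w_m(\zeta)=\left(\frac{1+\zeta+\dots+\zeta^{m-1}}{m}\right)^L,\qquad (m-1)L\le M.
\]
Let $\theta_m=C_1/m$ with $C_1$ large. For $\zeta,z\in\cA$ and $\theta=\arg(\zeta/z)\in[-\pi,\pi]$, we have $|1-\zeta/z|\ge|\theta|/\pi$, and the geometric sum gives
\begin{equation}
|w_m(\zeta/z)|\le\min\bigl(e^2,\ e^{-3L}(\theta_m/|\theta|)^L\bigr). \label{window}
\end{equation}
In the same way, $w_m'(\zeta/z)=O^*(N^{-A})$ for $|\theta|\ge\theta_m$.

\section{The first batch of samples}

Until the last step of the algorithm we work with rounded data, following the random rounding device of Saks and Zhou \cite{SZ}. Choose $U$ uniformly in $[0,1]$, and round all real and imaginary parts to the grid $N^{-A}(\zz+U)$. Except with probability at most $4N^{-A}\#X$, none of the exact values is within $N^{-2A}$ of a rounding boundary. In that case the rounded data are the same for all permitted errors $e_x$. It therefore suffices to analyse the algorithm on the rounded exact values, with $U$ fixed. These values have error at most $N^{-A}$, and whatever is computed from some of the directions is independent of the remaining directions.

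Take a random direction of order $M=n+\lceil\varepsilon n\rceil$, and collect the $(d+1)M+1$ samples at
\begin{equation}
s\Delta\quad(0\le s\le2M),\qquad s\Delta+\delta_i\quad(0\le s<M,\ 1\le i<d). \label{first}
\end{equation}
Denote the data by $F_s$ and $F_s^{(i)}$, and let $\gamma=N^{-A}$. Put $W=\lceil L^{4/3}\rceil$ and $w=w_m$ with $m=\lceil\varepsilon n/L\rceil$. Then $\deg w<\varepsilon n$, and $\theta_m\le2\pi W/n$ because $1/\varepsilon\le L^{3/10}$.

The \emph{neighbours} of a node $z_j$ of $f$ are the nodes at angular distance at most $2\pi W/n$ from it, including $z_j$ itself. We call $z_j$ \emph{clean} if some polynomial $Q_j$ of degree less than $n$ vanishes at all its other neighbours and satisfies
\[
Q_j(z_j)=1,\qquad |Q_j|\le N^{1/2}\ \text{on }\cA.
\]
By \eqref{window}, a clean node is isolated from all other nodes by $q_j=w(\zeta/z_j)Q_j$. We call $z_j$ \emph{regular} if all its neighbours are clean.

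The following lemma is the reason why oversampling by $1+\varepsilon$ suffices. Its first step is a second moment argument of the kind used for dilates in \cite{AP,KRS}, combined with the dyadic decomposition of Rademacher and Menshov. Its last step is the classical device of perturbing the zeros of a sine function.

\begin{lemma}\label{dense}
With probability $1-O(\varepsilon)$, the direction is usable and all but at most $\varepsilon n$ nodes are regular.
\end{lemma}

\begin{proof}
Add $n-\nu$ independent uniform points of the unit circle to the nodes. This preserves \eqref{dens}, and regularity in the enlarged family implies regularity in the original one. Give $z_j$ the position $t_j=n\arg(z_j)/(2\pi)\in\rz/n\zz$. For an arc $I$, let $\disc I$ be the number of positions in $I$ minus its length. Put $D=L/\log^2L$.

\emph{Local discrepancy.} Let $y$ be uniform in $\rz/n\zz$ and independent of the nodes. Let $I_y$ be the half-open arc of length $a_0=\min(n,10W)$ centred at $y$. Consider an arc $I$ of length $a\le a_0$ in fixed position relative to $y$. Its number of nodes has mean $a$ and, by \eqref{dens}, second moment at most $a+a^2(1+C/\lambda^2)$. As $W=o(\lambda^2)$, we get $\mathbb E(\disc I)^2\le2a$.

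Halve $I_y$ repeatedly until the pieces have length at most $1$. There are $O(\log W)$ levels, and on each level the sum of the squared discrepancies has mean at most $2a_0$. An arc composed of smallest pieces is a union of at most two pieces per level. Every subarc of $I_y$ lies between two such arcs whose lengths differ from its own by at most $2$. Call $y$ good if all subarcs of $I_y$ have $|\disc|\le D$. By the inequalities of Cauchy--Schwarz and Markov,
\[
\Pr(y\text{ is not good})\le\frac{CW\log^2W}{D^2}\le CL^{-2/3}\log^6L\le\varepsilon^2 .
\]
So with probability $1-O(\varepsilon)$ over the nodes, the good $y$ have measure at least $(1-\varepsilon/4)n$.

Call $z_j$ balanced if all arcs contained in the $4W$-neighbourhood of $t_j$ have $|\disc|\le2D$. If $n\le10W$, a single good $y$ makes all nodes balanced. If $n>10W$, then for each good $y$ the arc $[y,y+W)$ contains at least $W-D$ nodes, all balanced. Integrating over $y$ gives at least $(1-\varepsilon/4)(1-D/W)n$ balanced nodes. Since $D/W\le L^{-1/3}=o(\varepsilon)$, at most $\varepsilon n/2$ nodes are not balanced.

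\emph{Close pairs.} Call a node crowded if another position lies within $W^{-2}$ of its own. By \eqref{dens}, the expected number of crowded nodes is at most $CnW^{-2}$. Any node is a neighbour of at most $2W+2D$ balanced nodes, as the discrepancy bound around one of them shows. So the expected number of balanced nodes with a crowded neighbour is at most $Cn/W\le\varepsilon^2n$. With probability $1-O(\varepsilon)$ this number is at most $\varepsilon n/2$.

\emph{Interpolation.} Assume that the direction is usable. It remains to show that an uncrowded neighbour $z_l$ of a balanced node is clean. Divide all nodes by $z_l$, and number the other nodes $z_{(1)},\dots,z_{(n-1)}$ by increasing position $t_{(i)}\in(0,n)$. Put $i'=\min(i,n-i)$ and $J=\{1\le i<n:i'\le2W\}$. All arcs within distance $3W$ of $0$ have $|\disc|\le2D$. Applying this to $[0,i\pm3D)$ and to the reflected arcs gives
\[
|t_{(i)}-i|\le3D,\qquad i\in J.
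\]
(When $i\pm3D$ leaves $(0,n)$, the corresponding inequality is trivial.) In particular, every other neighbour of $z_l$ has its index in $J$. With $\omega=\exp(2\pi\im/n)$ we also have $|z_{(i)}-\omega^i|\le CD/n$ for $i\in J$. Define the polynomial
\[
Q(\zeta)=(1+\zeta+\dots+\zeta^{n-1})\prod_{i\in J}\frac{\zeta-z_{(i)}}{\zeta-\omega^i},
\]
of degree $n-1$. If $|\zeta|=e^{2/n}$ and $\zeta$ has position $t$, then $|\zeta-\omega^i|\ge c(1+\operatorname{dist}(t,i))/n$. As $\#J\le4W$,
\[
|Q(\zeta)|\le Cn\prod_{i\in J}\left(1+\frac{CD}{1+\operatorname{dist}(t,i)}\right)\le n\exp(CD\log W).
\]
By the maximum principle this bound holds on $z_l^{-1}\cA$.

At $\zeta=1$, the $i$-th quotient has modulus at least $1-C_2D/i'$. This is at least $\exp(-2C_2D/i')$ when $i'\ge2C_2D$. Each of the $O(D)$ other quotients has modulus at least $cW^{-3}$, because $z_l$ is not crowded. Hence $|Q(1)|\ge n\exp(-CD\log W)$. Since $D\log W=O(L/\log L)=o(\lambda)$, the polynomial $Q_l(\zeta)=Q(\zeta/z_l)/Q(1)$ has the required properties.
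\end{proof}

The shifted lines in \eqref{first} are too short to have filters of their own. We therefore need a filter for $F$ that also works on them. A \emph{local filter} at $z$ is a polynomial $p=w(\zeta/z)\tilde p$, with $\deg\tilde p<n$, that satisfies \eqref{filter} with $\|\tilde p\|$ in place of $\|p\|$. It is again found from a linear system. Since $\|p\|\le e^2\|\tilde p\|$, it is a filter with $C_0+1$ in place of $C_0$, so Lemmas \ref{one}(c) and \ref{count} apply to it.

If $z_j$ is clean and $z$ is as in Lemma \ref{one}(a), then $\|w(\zeta/z)Q_j-q_j\|\preceq\gamma^{1/2}$. As in Lemma \ref{one}(b), the choice $\tilde p=Q_j/Q_j(z)$ gives a local filter, provided $C_0$ is large.

\begin{lemma}\label{short}
Let $z_j$ be regular and let $p$ be a local filter at $z$, where $|z-z_j|\le2\gamma^{1/4}$. Then
\[
F^{(i)}[p]=\alpha_j\exp\ip{\phi_j}{\delta_i}+O^*(\gamma^{1/4}),\qquad 1\le i<d.
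\]
\end{lemma}

\begin{proof}
We have $p(z_j)=1+O^*(\gamma^{1/4})$, so it suffices to show that $p(z_l)\preceq\gamma^{1/4}$ for $l\ne j$. If $z_l$ is not a neighbour of $z_j$, this follows from \eqref{window} and $w(z_l/z)=w(z_l/z_j)+O^*(\gamma^{1/4})$. If it is a neighbour, then $Q_j(z_j)=1$ and $Q_j(z_l)=0$ force $|z_l-z_j|\ge N^{-C}$, and so $|z_l-z|\ge N^{-C}/2$. Moreover $z_l$ is clean, and
\[
\alpha_l(z_l-z)p(z_l)+O^*(\gamma)=q_l^{\mathsf T}H((\zeta-z)p)=O^*(\gamma^{1/2}).\qedhere
\]
\end{proof}

The first batch is now processed as follows. For each trial node compute a local filter $p$, if there is one, and keep the node if $|F[p]|\ge1/(2R)$. Select a maximal $\gamma^{1/4}$-separated subset of the kept nodes. For each selected $z$, apply identification to $z$, $F[p]$ and the $F^{(i)}[p]$.

By Lemma \ref{count} this produces at most $\nu$ terms. By Lemma \ref{one}, except with probability $nN^{-2}$, every regular node has a selected node within $2\gamma^{1/4}$. By Lemmas \ref{one}(c) and \ref{short}, the corresponding term of $f$ is then found to within $\tau_0=N^{-A/5}$.

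We need some bookkeeping. Given a finite set of terms and a tolerance $\tau$, call a member \emph{correct} if it is within $\tau$ of a term of $f$, and \emph{false} otherwise. Call a term of $f$ \emph{missing} if no member is within $\tau$ of it. False members and missing terms are both \emph{defects}. A \emph{list} is a set of terms with $\eta/3$-separated frequencies. Distinct correct members of a list correspond to distinct terms of $f$.

\emph{Thinning} a set means passing to a maximal subset that is a list. If a term of $f$ becomes missing through thinning, then some retained member has frequency within $\eta/3+\tau<\eta/2$ of its frequency. That member is false, and it can play this role for only one term. So thinning adds at most one missing term per false member.

Before thinning, our set has at most $\varepsilon n$ missing terms. As it has at most $\nu$ members, it also has at most $\varepsilon n$ false ones. We conclude that, with probability $1-O(\varepsilon)$,
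\begin{equation}
\parbox{0.85\textwidth}{the first batch yields a list with at most $\varepsilon n$ false members and at most $3\varepsilon n$ defects at tolerance $\tau_0$.} \label{start}
\end{equation}

\section{Disentangling near-collisions}

We do not know which members of the list are false. However, subtracting the list from $f$ leaves only the defects, up to a small error. So much shorter lines now suffice, and we can afford generous oversampling on them.

\begin{lemma}\label{sparse}
Fix a term and at most $k$ further terms satisfying \eqref{far}. Take a random direction of order $M$, where $A^2(k+1)\le M\le2n$. With probability at least $0.95$, it is usable and the node $z$ of the fixed term is isolated from the other nodes $z_l$.
\end{lemma}

\begin{proof}
Let $m=\lceil M/(2L)\rceil$, $\vartheta_l=\arg(z_l/z)$ and $J=\{l:|\vartheta_l|\le\theta_m\}$. With a large constant $C_3\ge e$, put
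\[
q(\zeta)=w_m(\zeta/z)\prod_{l\in J}\frac{\zeta-z_l}{z-z_l},\qquad
Y=\sum_{l\in J}\log\frac{C_3\theta_m}{|\vartheta_l|}\ \ge\ \#J.
\]
Then $\deg q<M/2+k<M$. By \eqref{dens},
\[
\mathbb EY\le C\theta_m\sum_l\rho_l\le\frac{CL}{M}\Bigl(k+\frac M{\lambda^2}\Bigr)\le\frac{C\lambda}{A}+\frac{CA}{\lambda}\le\frac{\lambda}{200}.
\]
So with probability at least $0.95$ the direction is usable and $Y\le\lambda/2$. In that case $\#J\le L$.

Let $\zeta\in\cA$ and $\theta=\arg(\zeta/z)$. Since $\theta_m\ge1/M$, we have $|\zeta-z_l|\le C\max(|\theta|,\theta_m)$ for $l\in J$, while $|z-z_l|\ge c|\vartheta_l|$. The product in $q$ therefore has modulus at most $e^Y\max(1,|\theta|/\theta_m)^L$. By \eqref{window}, $|q|\le e^2N^{1/2}$ on $\cA$, and $|q|\le e^{-3L}N^{1/2}$ where $|\theta|>\theta_m$. As $q$ vanishes at the nodes with $l\in J$, it isolates $z$.
\end{proof}

We now describe one \emph{round} of corrections, with parameters $k$ and $t$. Its input is a list $h$ with at most $k$ defects at tolerance $\tau$. We also write $h$ for the sum of its members. Put
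\[
M=\lceil A^2(k+1)\rceil,\qquad\gamma=N^4\tau,\qquad\tau'=\tau^{1/5},\qquad\tau''=\tau^{1/15},
\]
and assume $tM\le n$. The round uses $2t$ new independent directions of order $M$. By \eqref{lip}, the rounding errors and the differences between correct members and their terms of $f$ add up to at most $\gamma$ at every sample point. We treat them as noise.

The first $t$ directions are used for \emph{searching}. For each usable one, sample at $s\Delta+\delta_i$, for $0\le s\le2M$ and $0\le i<d$, and subtract $h$. Compute the trial nodes of the line $i=0$. If a trial node has a filter on each of the $d$ lines, estimate its coefficients as in Lemma \ref{one}(c) and apply identification. The resulting terms, together with the members of $h$, are the \emph{candidates}. There are at most $tM+n+k\le3n$ of them.

The other $t$ directions are used for \emph{testing}, with samples at $s\Delta$, $0\le s\le2M$. For a candidate $u$, obtain $h_u$ from $h$ by deleting the member, if any, whose frequency is at distance less than $\eta/8$ from that of $u$. Let $H$ be the Hankel matrix of the data for $f-h_u-u$, and let $z$ be the node of $u$. A usable direction votes for $u$ if
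\begin{equation}
\min\bigl\{\|Hp\|^2+\tau'\|p\|^2:\ \deg p<M,\ p(z)=1\bigr\}\le2N^2\tau'. \label{vote}
\end{equation}
This is a regularized form of Capon's spectral estimate \cite{Ca}. We accept the candidates with more than $t/2$ votes, and thin them to obtain the new list.

\begin{lemma}\label{round}
Let $h$ have exactly $r$ false members, and put $\mu=4ne^{-t/4}/\varepsilon$. With probability at least $1-\varepsilon$, the new list has at most $\mu$ false members and at most $r+2\mu$ defects at tolerance $\tau''$.
\end{lemma}

\begin{proof}
Call a missing term exposed if its frequency is at least $\eta/8$ away from those of all false members. At most $r$ missing terms are not exposed. An exposed term and the other defects satisfy \eqref{far}. By Lemmas \ref{sparse} and \ref{one}, each search direction finds this term to within $O^*(\gamma^{1/4})$, and hence within $\tau'$, with probability at least $0.9$. So it has no candidate within $\tau'$ with probability at most $10^{-t}$. A term of $f$ that is not missing already has such a candidate in $h$.

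Now condition on the candidates and fix one of them, $u=(\alpha,\phi)$. In $f-h_u-u$, cancel the correct members of $h_u$ against their terms of $f$. Among the uncancelled terms of $f$, at most one has frequency at distance less than $\eta/2$ from that of $u$. If it exists, call it $u^*=(\alpha^*,\phi^*)$, with node $z^*$. If the member deleted from $h$ was correct, its term of $f$ is $u^*$. So apart from $-u$ and $u^*$ only defects remain. There are at most $k$ of them, and they satisfy \eqref{far}.

Let $\psi=\phi-\phi^*$. For a usable direction,
\[
|z-z^*|\ge c\bigl(|\ip{\Re\psi}{\Delta}|+\operatorname{dist}(\ip{\Im\psi}{\Delta},2\pi\zz)\bigr).
\]
If $\psi\ne0$, one of $\Re\psi,\Im\psi$ has norm at least $|\psi|/2$. The corresponding Gaussian or wrapped Gaussian variable has density at most $1+2/(\sigma|\psi|)$. Since $|\psi|\le4$ and $\sigma\ge1$, we get $|z-z^*|\ge c|\psi|/N$ except with probability $O(1/N)$. Together with Lemma \ref{sparse}, this shows that a test direction has the following properties with probability at least $0.9$: it is usable, some $q$ isolates $z$ from the nodes of the remaining defects, and $|\psi|\preceq|z-z^*|$ if $u^*$ exists. Consider such a direction.

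Suppose that $u$ is within $\tau'$ of a term of $f$. Any correct member of $h$ for this term has been deleted, so the term is $u^*$. By \eqref{lip}, $u^*-u$ is $O^*(\tau')$ at all sample points. Hence $\|Hq\|\preceq\tau'$, and $p=q$ shows that \eqref{vote} holds.

Conversely, suppose that \eqref{vote} holds with minimizer $p$. Then $\|p\|\preceq1$ and $\|Hp\|\preceq\sqrt{\tau'}$. If $u^*$ did not exist, we would have $q^{\mathsf T}Hp=-\alpha+O^*(\tau)$, contradicting $|\alpha|\ge1/R$. So $u^*$ exists. Pairing $Hp$ with $(\zeta-z^*)q$ and with $q$ gives
\[
\alpha(z-z^*)=O^*(\sqrt{\tau'}),\qquad
\alpha-\alpha^*q(z^*)p(z^*)=O^*(\sqrt{\tau'}).
\]
The first relation bounds $z-z^*$, and hence $\psi$. The second then bounds $\alpha-\alpha^*$. Thus $|u-u^*|\preceq\sqrt{\tau'}$, and so $|u-u^*|\le\tau''$.

Call a verdict wrong if it rejects a candidate that is correct at tolerance $\tau'$, or accepts one that is false at tolerance $\tau''$. By Hoeffding's inequality, each verdict is wrong with probability at most $e^{-t/4}$. The expected total number of wrong verdicts and of exposed terms not found is therefore at most $4ne^{-t/4}$. With probability at least $1-\varepsilon$ this number is at most $\mu$. The accepted set then has $\mu_1$ false members and at most $r+\mu_2$ missing terms, with $\mu_1+\mu_2\le\mu$. Thinning adds at most $\mu_1$ missing terms.
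\end{proof}

\section{Detecting the sparsity and bounding the error}

Starting from \eqref{start}, we perform four rounds.

Rounds 1 and 2 use $k=3\varepsilon n$ and $t=\lceil20\log\log n\rceil$, so that $\mu\le n/(3\log^3n)$. After round 1 there are at most $\mu$ false members and at most $\varepsilon n+2\mu\le k$ defects. After round 2 there are at most $3\mu\le n/\log^3n$ defects.

Rounds 3 and 4 use $k=n/\log^3n$ and $t=\lceil8\log n\rceil$, so that $\mu<1/3$. Since all counts are integers, round 3 leaves no false member and at most $k$ defects. Round 4 leaves no defect.

The condition $tM\le n$ holds in each round. So with probability $1-O(\varepsilon)$, the final list has exactly $\nu$ members, which match the terms of $f$ to within
\[
\tau_4=N^{-A/(5\cdot15^4)}.
\]
All directions can be drawn in advance, and $X$ is the set of all resulting sample points. A round takes at most $(d+1)t(2M+1)$ samples. Hence
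\[
\#X\le(d+1)n\Bigl(1+O\bigl(A^2\varepsilon\log\log n\bigr)\Bigr)\le\bigl(1+(\log n)^{-1/4}\bigr)(d+1)n .
\]

It remains to make the error proportional to $E$. Let $\Psi$ be the holomorphic map from the parameter vector $\chi\in\cz^{(d+1)\nu}$ to the samples on $X$. Let $\chi^*$ be the parameter vector of $f$.

\begin{lemma}\label{jac}
With probability $1-O(\varepsilon)$, the least singular value of $\Psi'(\chi^*)$ is at least $N^{-C}$.
\end{lemma}

\begin{proof}
Let $S_1$ be the set of indices whose nodes are not regular in the first batch. Let $S_2$ consist of those $j\in S_1$ whose node is not isolated from the other nodes of $S_1$ in any usable search direction of round 1. By Lemmas \ref{dense} and \ref{sparse} and Markov's inequality, the following hold with probability $1-O(\varepsilon)$. The first direction is usable, $\#S_1\le\varepsilon n$ and $\#S_2\le n/\log^3n$. Moreover, each node of $S_2$ is isolated from the others of $S_2$ in some usable search direction of round 3. Assume all this.

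A directional derivative of $\Psi$ at $\chi^*$ consists of the samples of
\[
g(x)=\sum_j\bigl(\dot\alpha_j+\alpha_j\ip{\dot\phi_j}{x}\bigr)\exp\ip{\phi_j}{x}.
\]
Normalize by $\max_j(|\dot\alpha_j|+|\dot\phi_j|)=1$, and put $\beta=\max(N^{-A},\max_X|g|)$. Call $j$ small if $|\dot\alpha_j|+|\dot\phi_j|\preceq\beta$. We show in three steps that all indices are small.

On a line $s\Delta+\delta_i$, we have for every polynomial $p$
\begin{equation}
\sum_sp_s\,g(s\Delta+\delta_i)=\sum_l\bigl(c_lp(z_l)+c_l'z_lp'(z_l)\bigr), \label{lin}
\end{equation}
where
\[
c_l=\bigl(\dot\alpha_l+\alpha_l\ip{\dot\phi_l}{\delta_i}\bigr)\exp\ip{\phi_l}{\delta_i},\qquad
c_l'=\alpha_l\ip{\dot\phi_l}{\Delta}\exp\ip{\phi_l}{\delta_i}.
\]
Suppose that the line is sampled for $0\le s\le2M$, and that $q$ isolates $z_j$ from all other nodes except some whose indices are known to be small. Taking $p=(\zeta-z_j)q^2$ and then $p=q^2$ in \eqref{lin} gives
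\begin{equation}
c_j'=O^*(\beta),\qquad c_j=O^*(\beta). \label{both}
\end{equation}

First apply this to the unshifted line in \eqref{first}. It shows that $\dot\alpha_l$ and $\ip{\dot\phi_l}{\Delta}$ are $O^*(\beta)$ for every clean node $z_l$. For a regular node $z_j$, now take $p=q_j$ in \eqref{lin} on a shifted line. At non-neighbours, both $q_j$ and $q_j'$ are $O^*(N^{-A})$. At all neighbours $c_l'=O^*(\beta)$, and at those other than $z_j$ the polynomial $q_j$ vanishes. So $c_j=O^*(\beta)$, which bounds $\ip{\dot\phi_j}{\delta_i}$. By \eqref{basis}, all $j\notin S_1$ are small.

Next apply \eqref{both} to the $d$ lines of each search direction of round 1. With \eqref{basis}, it shows that all $j\notin S_2$ are small. The search directions of round 3 then show that all indices are small. Hence $1\le N^C\beta$. Since $C$ does not depend on $A$, we may assume $A>C$, and so $\max_X|g|\ge N^{-C}$.
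\end{proof}

Let $\chi_0$ be the parameter vector of the final list, ordered like $\chi^*$, and let $y$ be the vector of unrounded data. The algorithm ends with $b$ steps of the simplified Gauss--Newton iteration
\[
\chi_{i+1}=\chi_i-J^+(\Psi(\chi_i)-y),\qquad J=\Psi'(\chi_0),
\]
where $J^+$ is the pseudoinverse. Within distance $1/T$ of $\chi^*$, the second derivative of $\Psi$ is $O^*(1)$. By Lemma \ref{jac} there is thus a radius $\varrho=N^{-C}\le1/2$ such that, if $\chi_0$ and $\chi$ are within $\varrho$ of $\chi^*$, then
\[
J^+J=I,\qquad\|J^+\|\preceq1,\qquad\|J^+\|\,\|\Psi'(\chi)-J\|\le1/2.
\]
We have $|\chi_0-\chi^*|\le n\tau_4\le\varrho$, because $A$ is large. Integrating $\Psi'$ along the segment from $\chi^*$ to $\chi_i$ gives
\[
|\chi_{i+1}-\chi^*|\le\tfrac12|\chi_i-\chi^*|+N^CE.
\]
As $E\le N^{-2A}$, the iterates stay within $\varrho$ of $\chi^*$, and $|\chi_b-\chi^*|\le2^{-b}\varrho+2N^CE$. This implies the error bound of Theorem \ref{main}.

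The total failure probability is $O(\varepsilon)\le(\log n)^{-1/4}$, and none of the exceptional events depends on the errors $e_x$. The work consists of $O(\log n)$ rootings of polynomials of degree at most $2n$, and polynomially many linear systems and elementary operations. This proves Theorem \ref{main}.

\section{Two obstructions}

We first confirm that the parameter count remains a lower bound under our assumptions, also for randomized methods.

\begin{proposition}
Let $R>1$. Consider a measurable randomized method that chooses fewer than $(d+1)n$ sample points independently of $f$. There is an admissible $f$ that it recovers from exact data with probability zero.
\end{proposition}

\begin{proof}
Since $\eta\le n^{-1/d}$, fewer than $n$ balls of radius $\eta$ cannot cover the open unit ball. So it contains $n$ frequencies at mutual distances greater than $\eta$. Hence there is an open ball in $\cz^{(d+1)n}$ of parameter vectors that represent distinct admissible sums.

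Fix the random choices. Outside a null set, the holomorphic sample map has locally constant rank less than $(d+1)n$. In suitable local coordinates it is a projection with fibres of positive dimension. The method is correct for at most one point of each fibre, and hence only on a null set. Now apply Fubini's theorem to the random choices.
\end{proof}

The second obstruction shows that the first batch alone cannot be stable, however $\Delta$ and the shifts are chosen. In particular it applies to the equidistant $(d+1)n$-point scheme of \cite{CL}. That every dilate of a set can contain a large cluster is known from \cite{KRS}. We use a Kakeya-type construction of Green and Ruzsa \cite{GR}.

\begin{proposition}
Fix $d$ and $r$. For infinitely many $n$ there are purely imaginary $\phi_1,\dots,\phi_n$, with $|\phi_j|\le1$ and mutual distances at least $n^{-3}$, and an integer $K\ge\exp(c\log n/\log\log n)$, with the following property. For all $\Delta,y_1,\dots,y_r\in\rz^d$ there is a vector $a\in\cz^n$ with $\max|a_j|=1$ and
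\[
\Bigl|\sum_{j=1}^na_j\exp\ip{\phi_j}{s\Delta+y_i}\Bigr|\le2^{-K},\qquad s\in\zz,\quad|s|\le Kn,\quad1\le i\le r.
\]
\end{proposition}

So a change of constant size in the coefficients can alter all these samples by less than any inverse power of $n$.

\begin{proof}
Let $t$ be large, let $P$ be the product of the first $t$ odd primes, and put $K=\lfloor(3/2)^{t/4}\rfloor$. Consider the set of integers
\[
S=\{(q^2\bmod P)+kq:\ 1\le q\le P,\ 0\le k\le rK\},\qquad n=\#S.
\]
For fixed $k$, the polynomial $q^2+kq$ takes $(p+1)/2\le2p/3$ values modulo an odd prime $p$. The corresponding elements of $S$ therefore occupy at most $(2/3)^tP$ classes modulo $P$, and they lie in $[0,(k+1)P)$. Thus
\[
n\le(rK+1)^2(2/3)^tP\le4r^2P/K^2.
\]
Also $n^2\ge P$, because $1,\dots,P$ all occur as differences in $S$. Put $\Lambda=(rK+1)P\le n^3$, and take for the $\phi_j$ the vectors $(\im m/\Lambda,0,\dots,0)$ with $m\in S$. Chebyshev's bound for the primes gives $t\ge c\log P/\log\log P$. As $n\le P$, this yields the lower bound on $K$.

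By Dirichlet's approximation theorem, some $1\le q\le P$ satisfies $|\exp(\im q\Delta_1/\Lambda)-1|\le2\pi/P$. The function
\[
g(x)=e^{\im(q^2\bmod P)x_1/\Lambda}\prod_{i=1}^r\bigl(e^{\im qx_1/\Lambda}-e^{\im qy_{i1}/\Lambda}\bigr)^K
\]
is a combination of the $\exp\ip{\phi_j}{x}$, with one coefficient equal to $1$. At each of the given points,
\[
|g|\le\bigl(2^{r-1}\cdot2\pi Kn/P\bigr)^K\le\bigl(2^{r+2}\pi r^2/K\bigr)^K\le2^{-K}.
\]
Dividing $g$ by the largest modulus of its coefficients finishes the proof.
\end{proof}

\section{Conclusion}

For separated and weakly damped sums in $d\ge2$ variables, polynomial stability and polynomial running time cost only a vanishing fraction more samples than the parameter count $(d+1)n$. The pattern of one line with identification shifts supplies almost all of these samples, and a few short lines in other directions repair its ill-conditioned part.

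The guarantee holds for each $f$ with high probability. We do not claim that one set $X$ serves all $f$ at once. The lower bound counts complex exponents, and it does not apply if the sum is known to be undamped. A univariate sum can be regarded as a bivariate one, which gives $(3+o(1))n$ samples under the hypotheses for $d=2$. Our method does not reach $(2+o(1))n$ in that case, because the removal of aliasing in \eqref{basis} needs a second variable.

\end{document}
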